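# On the facets behind the exact separation of rank inequalities: a proof by padding cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating rank inequalities with right-hand side $k \ge 1$ for the maximum stable set problem amounts to finding a heaviest induced subgraph with stability number at most $k$. Coniglio and Gualandi formulated this problem as an integer linear program with one constraint per maximal stable set of more than $k$ vertices. They proved, by total unimodularity and sequential lifting, that each of these constraints defines a facet.

We give a self-contained proof, for every graph and every integer $k \ge 1$, from one observation: any two cliques meeting the stable set can be padded with the same $k-1$ vertices to give two points of the face. Subtracting these points eliminates $k$, and the coefficients are then read off single vertices and edges. The theorem is known, and is also a case of a result of Nemhauser and Trotter. Our contribution is the proof.

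**Keywords:** Stable sets, Rank inequalities, Separation, Facets, Independence systems

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph on $n$ vertices, and let $\alpha(G)$ be the largest size of a stable set of $G$. For $x\in\mathbb{R}^V$ and $U\subseteq V$, write $x(U)=\sum_{i\in U}x_i$. The incidence vector of every stable set satisfies the *rank inequalities*

$$x(U)\le\alpha(G[U]) \qquad \forall U\subseteq V. \tag{1}$$

Coniglio and Gualandi [CG14] separate these inequalities exactly, one right-hand side at a time. For an integer $k\ge1$ (denoted $\bar\alpha$ in their paper), this leads to the polytope

$$P_k(G)=\operatorname{conv}\{\chi^U : U\subseteq V,\ \alpha(G[U])\le k\},$$

where $\chi^U$ is the incidence vector of $U$. Their main polyhedral result [CG14, Proposition 5.3] states that

$$u(S)\le k \tag{2}$$

defines a facet of $P_k(G)$ whenever $S$ is an inclusion-wise maximal stable set with $|S|\ge k+1$. This is the theorem that we reprove, under the same hypotheses. Their results on rounded fractional rank inequalities are independent of it and are not treated here.

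Section 2 reviews the known routes to the theorem, and Section 3 derives the integer program to which Constraints (2) belong. Section 4 contains the proof, a comparison with earlier arguments, and a direct proof of the hardness result that [CG14] deduces from the theorem. Section 5 concludes.

## 2 Related work

For $k=1$, the polytope $P_1(G)$ is the stable set polytope of the complement of $G$. The theorem is then Padberg's result on maximal clique inequalities [Pad73].

In [CG14], the general case takes two propositions. The first restricts the problem to $G[S]$ and describes the resulting polytope by a totally unimodular system. The second reintroduces the other vertices through the sequential lifting theorem. It bounds the value of a lifting problem at each step and shows by induction that every lifting coefficient is zero. The same authors develop their separation method further in [CG17, CG22].

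In [NT74], Nemhauser and Trotter prove a more general result, which we quote from the account in [HB19, Section 3.1]. Suppose that all minimal dependent sets of an independence system have $k+1$ elements. Let $S$ be maximal among the sets of size at least $k+1$ whose $(k+1)$-subsets are all dependent. Then $u(S)\le k$ defines a facet of the convex hull of the incidence vectors of the independent sets. Taking the stable $(k+1)$-sets of $G$ as minimal dependent sets gives the theorem of [CG14]. We do not use this result, since it contains what we want to prove. For further generalizations, see [Lau89].

Statements of this kind can also be checked by the textbook method of finding all equations that hold on a face [NW88]. The usual argument has two stages. One family of tight points shows that the coefficients on $S$ are equal, and a second shows that the other coefficients vanish. An example, for a related polytope, is the proof of [HB19, Theorem 2]. This is the argument closest to ours. We borrow from it the method and the idea of subtracting two tight points, and our last step is the familiar verification of Padberg's case.

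## 3 Preliminaries: the separation problem

Fix an integer $k\ge1$, and call $U\subseteq V$ *feasible* if $\alpha(G[U])\le k$. We keep the name that [CG14] gives to the associated optimization problem.

**Definition (MWS-BSN).** An instance of *Maximum Weighted Subgraph with Bounded Stability Number* consists of $G$, $k$, and weights $x^*\in\mathbb{R}^V$. The goal is to maximize $x^*(U)$ over the feasible sets $U$.

A point $x^*$ violates a rank inequality if and only if this maximum exceeds $k$ for some $k\in\{1,\dots,n\}$. Indeed, if $x^*(U)>\alpha(G[U])$, then $U$ is nonempty and we can take $k=\alpha(G[U])$. Conversely, a feasible $U$ with $x^*(U)>k$ yields a violated inequality (1).

Let $\mathcal S_k$ be the family of maximal stable sets of $G$ with at least $k+1$ vertices.

**Lemma 3.1** ([CG14]). *A set $U$ is feasible if and only if $|U\cap S|\le k$ for all $S\in\mathcal S_k$.*

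*Proof.* Each $U\cap S$ is a stable set of $G[U]$, which gives necessity. If $U$ contains a stable set of $k+1$ vertices, extend it to a maximal stable set $S$ of $G$. Then $S\in\mathcal S_k$ and $|U\cap S|>k$. $\square$

Thus MWS-BSN is the single level integer program

$$\max\Big\{\sum_{i\in V}x^*_iu_i \;:\; u(S)\le k\ \ \forall S\in\mathcal S_k,\ \ u\in\{0,1\}^V\Big\}. \tag{3}$$

## 4 Facets of the separation problem with a fixed right-hand side

### 4.1 Padding cliques

Cliques need not be maximal. In particular, single vertices and edges are cliques.

**Theorem 4.1** ([NT74, CG14]). *Let $k\ge1$ be an integer and let $S$ be a maximal stable set of $G$ with $|S|\ge k+1$. Then $u(S)\le k$ defines a facet of $P_k(G)$.*

*Proof.* The inequality is valid because $S$ is stable, and it is strict at $0\in P_k(G)$. Let $F$ be the face that it defines. It suffices to show that every equation $\sum_{i\in V}a_iu_i=b$ holding on $F$ is a multiple of $u(S)=k$, for then the proper face $F$ has dimension $n-1$.

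Let $C$ and $C'$ be any two cliques meeting $S$. Each contains exactly one vertex of $S$, so we can choose a set $R\subseteq S\setminus(C\cup C')$ of $k-1$ vertices. Both $C\cup R$ and $C'\cup R$ have stability number at most $1+|R|=k$, and both contain exactly $k$ vertices of $S$. Their incidence vectors therefore lie in $F$, and

$$a(C)+a(R)=b=a(C')+a(R). \tag{4}$$

Hence all cliques meeting $S$ have the same weight $c$.

Single vertices give $a_i=c$ for all $i\in S$, so $b=kc$ by (4). By maximality, each $j\notin S$ has a neighbor $i\in S$, and the clique $\{i,j\}$ gives $a_i+a_j=c$, that is, $a_j=0$. The equation is thus $c\,u(S)=ck$. $\square$

### 4.2 On the comparison with earlier proofs

Relative to [CG14], the proof dispenses with the auxiliary polytope on $G[S]$, total unimodularity, the sequential lifting theorem, the lifting problems, and the induction. The only general fact that it uses is that an affine subspace is the solution set of the equations it satisfies.

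Relative to the two-stage argument of Section 2, which is already short, the gain is smaller. One construction replaces the two families of tight points, and no system of equations indexed by $k$-subsets of $S$ has to be solved. The construction also explains why the theorem holds for every $k$. Because the padding is *common* to both cliques, the difference $\chi^C-\chi^{C'}$ of any two vertices of Padberg's facet of $P_1(G)$ is also a difference of two points of $F$. So $F$ has at least the dimension that it has for $k=1$.

This comparison concerns the proof in [CG14] and the two-stage argument as it appears in [HB19]. We have not examined the full texts of [NT74, CG17, CG22], and we cannot exclude that so elementary an observation has been made before.

### 4.3 On the hardness of the separation problem

In [CG14, Proposition 5.5], the $\mathcal{NP}$-hardness of MWS-BSN is deduced from Theorem 4.1 through the equivalence of optimization and separation. A direct reduction needs neither, and it works for each fixed $k$. That stronger form is also a case of the theorem of Lewis and Yannakakis on hereditary properties [LY80].

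**Proposition 4.2.** *For every fixed integer $k\ge1$, MWS-BSN is $\mathcal{NP}$-hard.*

*Proof.* We reduce from the problem of computing the clique number $\omega(G)$, which is $\mathcal{NP}$-hard [Kar72]. Give weight $1$ to each vertex of $G$, and add a set $R$ of $k-1$ isolated vertices, each of weight $n+1$. The set $R$ is feasible and outweighs every set that misses one of its vertices. Hence every optimal solution has the form $C\cup R$ with $C\subseteq V$. Such a set has stability number $\alpha(G[C])+k-1$, so it is feasible exactly when $C$ is a clique, possibly empty. The optimal value is therefore $(k-1)(n+1)+\omega(G)$. $\square$

## 5 Concluding remarks

For every $k\ge1$, each constraint $u(S)\le k$ of Program (3) defines a facet because two cliques meeting $S$ always admit a common padding. The two hypotheses on the stable set $S$ are each used once: its size provides the padding, and its maximality provides an edge from each outside vertex into $S$.

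Maximality cannot be dropped. If $S\cup\{j\}$ is stable for some $j\notin S$, then $u(S)+u_j\le k$ is valid, so the face $u(S)=k$ also satisfies $u_j=0$. Its dimension is then at most $n-2$, whereas $P_k(G)$ contains the origin and all unit vectors and so has dimension $n$.
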